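# Feedback Has Unit Cost: Representation and Neural Collapse in Nonlinear Deep Equilibrium Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A Deep Equilibrium Model (DEQ) uses the fixed point of one weight-tied layer as its representation. The existing Neural Collapse ($\mathcal{NC}$) theory of DEQs covers linear layers and two class sizes. This paper treats nonlinear layers and arbitrary class sizes. Our main theorem identifies what weight decay penalizes in a DEQ. The representation cost of any continuous function of sufficiently large amplitude is exactly an integer: the least dimension through which the function approximately factors. Consequently, on any data with disjoint class supports, cross-entropy with small weight decay $\lambda$ has infimum exactly $\lambda/2$, and the features of every near-minimizer lie near a line. Under balanced conditions with free features, equally spaced collinear points replace the simplex equiangular tight frame. Under imbalanced conditions, near-optimal DEQs fit every class, whereas explicit feedforward networks of every depth abandon rare classes. Finally, on orthogonally separable data and from aligned initializations, unregularized gradient flow takes the classifier of a ReLU DEQ to a simplex equiangular tight frame for all class sizes. The corresponding explicit network does not have this property.

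## 1 Introduction

DEQs [1] replace a stack of layers by an equation whose solution serves as the feature vector. It is natural to ask whether they learn the same features as explicit networks. For explicit classifiers the reference geometry is Neural Collapse [15]: each class shrinks to a point, the points form a regular simplex, and the classifier aligns with them. Class imbalance distorts this geometry [21] and can erase rare classes, an effect called minority collapse [6].

Sun and Shi [20] brought this question to DEQs. They studied a linear equilibrium layer on free features under norm constraints, with one majority size and one minority size. They argued that DEQs collapse on balanced data and remain closer to the simplex than explicit networks on imbalanced data. They left more complex DEQs and more general imbalance open.

We address both questions through one observation. A feedback loop of weight $1-\varepsilon$ multiplies a scalar signal by $1/\varepsilon$ and has squared norm below one. The rest of the network can therefore work at a vanishing scale. We prove that nothing cheaper is possible, so that a DEQ pays exactly one unit for each signal it amplifies. This price does not depend on the complexity of the signal or on how many samples need it.

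Our contributions are:

- **An exact representation cost.** For nonlinear DEQs, the weight-decay cost of a function of large amplitude equals its approximate bottleneck rank (Theorem 3.2).
- **The end-to-end optimum.** For arbitrary class frequencies, the regularized objective has the unattained infimum $\lambda/2$. Along every minimizing sequence, all classes are fitted and the features become collinear (Theorem 3.3). With free features we determine the limiting configuration (Theorems 4.1 and 5.1).
- **Two separations under imbalance.** Explicit feedforward networks lose rare classes below a threshold independent of depth (Proposition 5.2). On structured data, gradient flow on a ReLU DEQ yields a simplex classifier for all class sizes, and the explicit network does not (Theorem 5.3 and Proposition 5.4).

## 2 Background and related works

We consider $K\ge2$ classes with frequencies $\pi_k>0$ and write $\pi_{\max}=\max_k\pi_k$. The classes are supported on disjoint compact sets $X_1,\dots,X_K$ in the unit ball of $\mathbb R^p$, and $X$ is their union. This includes every sample of $N$ distinct inputs, with $n_k$ inputs in class $k$ and $\pi_k=n_k/N$. Unmarked matrix norms are Frobenius norms, and $\rho(\cdot)$ is the spectral radius.

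### 2.1 Deep Equilibrium Models

A DEQ of width $d$ with parameters $\theta=(W,U,V,b,c)$ computes
$$z(x)=\sigma\big(Wz(x)+Ux+b\big),\qquad f_\theta(x)=Vz(x)+c. \tag{1}$$
The activation has Lipschitz constant exactly $1$. It is ReLU, leaky ReLU, or a function that is $C^\infty$ and non-polynomial on some open interval, such as tanh or softplus.

We call $\theta$ *well-posed* if (1) has a unique solution for each $x\in X$ and this solution is continuous in $x$. Sufficient conditions are $\|W\|_2<1$ and $\rho(|W|)<1$, where the absolute value is entrywise. The layer is then a contraction in the Euclidean norm or a weighted maximum norm, respectively [5].

Let $p(x)$ be the softmax of $f_\theta(x)$. Biases are not penalized, and the objective is
$$J(\theta)=\mathcal L(\theta)+\frac\lambda2\mathcal R(\theta),\qquad \mathcal L=\mathbb E[-\log p_y(x)],\qquad \mathcal R=\|W\|^2+\|U\|^2+\|V\|^2. \tag{2}$$

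Earlier comparisons with explicit networks concern kernels [12] or expressivity against networks of limited depth [23]. Bai et al. [2] observed that weight decay often makes DEQs less stable. Dandapanthula and Ramdas [3] proved a matrix conservation law for linear DEQs and left nonlinear vector-valued equilibria open.

### 2.2 Neural Collapse

Let $P=I_K-\frac1K\mathbf 1\mathbf 1^\top$. A family of $K$ vectors is a *simplex equiangular tight frame* (ETF) if its Gram matrix is a positive multiple of $P$. Let the columns of $\bar Z$ be the class means of the features, centered at their average. On a finite sample, a sequence of networks satisfies:

- $\mathcal{NC}1$ if every within-class distance is $o(\|\bar Z\|)$;
- $\mathcal{NC}2$ if $\bar Z^\top\bar Z/\|\bar Z\|^2\to P/(K-1)$;
- $\mathcal{NC}3$ if $V/\|V\|-\bar Z^\top/\|\bar Z\|\to0$.

For end-to-end training, Súkeník et al. [19] proved that collapse becomes optimal in normalized ResNets and transformers as depth grows. In deep models without skip connections, a low-rank bias competes with it [8, 18].

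The closest precedent for our main theorem is due to Jacot [10]. He bounded the cost per layer of infinitely deep explicit networks between the Jacobian rank and the bottleneck rank of the function, and conjectured equality with the latter. The device of shrinking a network and restoring its scale through a narrow channel appears in [10, 22]. We use a feedback loop as that channel and prove a matching lower bound.

### 2.3 Layer-peeled model under balanced and imbalanced conditions

The layer-peeled model treats features as free variables [6, 24]. In (1) it corresponds to orthonormal inputs, since the injected vectors $Ux_i$ are then unconstrained. Imbalanced optima of explicit layer-peeled models are described in [4, 6, 9, 21].

For explicit models, convergence of unregularized gradient flow is known under Hadamard initialization [7]. It is also known for shallow ReLU networks on orthogonally separable data [13, 16]. We borrow that data assumption, and the use of class-aligned neurons, in Section 5.2.

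## 3 Representation cost of DEQ

In Definition 3.1 and Theorem 3.2, $X$ may be any compact subset of the unit ball.

**Definition 3.1.** For continuous $f:X\to\mathbb R^K$ and $r\ge0$, let
$$a_r(f)=\inf_{g,h}\ \sup_{x\in X}\|f(x)-g(h(x))\|,$$
where $h:X\to\mathbb R^r$ and $g:\mathbb R^r\to\mathbb R^K$ are continuous. The *approximate bottleneck rank*, $\operatorname{rank}f$, is the least $r$ with $a_r(f)=0$. The *representation cost* is
$$\mathcal R(f)=\lim_{\eta\downarrow0}\ \inf\Big\{\mathcal R(\theta):\ \theta\text{ well-posed, of any width},\ \sup_X\|f_\theta-f\|\le\eta\Big\}.$$

**Theorem 3.2 (Cost equals rank).** *Let $f$ be continuous with $\operatorname{rank}f=r\ge1$. Then $\mathcal R(f)\le r$, with equality whenever $a_{r-1}(f)\ge r$. In particular,*
$$\mathcal R(tf)=\operatorname{rank}f\qquad\text{for all }t\ge r/a_{r-1}(f).$$

The cost of a two-layer explicit ReLU network grows linearly with amplitude and measures a form of smoothness [14]. The cost of a DEQ saturates, and its final value is topological. On a finite set every function has rank at most one, so arbitrary labels can be fitted with arbitrary confidence at cost close to one. This determines the optimum of (2).

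**Theorem 3.3 (Global optimum under weight decay).** *Let $0<\lambda\le(1-\pi_{\max})/5$.*

*(i) The infimum of $J$ over well-posed DEQs is $\lambda/2$, and it is not attained. It is unchanged by requiring $\|W\|<1$. For ReLU and $N$ samples, it is also unchanged by fixing any width $d\ge N$.*

*(ii) Suppose that $\theta$ is well-posed and $J(\theta)\le\frac\lambda2(1+\eta^2)$ with $0<\eta\le1$. Let $s_1\ge s_2\ge\cdots$ be the singular values of $W$. Then*
$$\mathcal L(\theta)\le\frac{\lambda\eta^2}2,\qquad (s_1-1)^2+\sum_{j\ge2}s_j^2\le\eta^2,\qquad \|U\|^2+\|V\|^2\le2\eta.$$
*Moreover, all features $z(x)$, $x\in X$, lie within distance $\sqrt{5\eta}\,\operatorname{diam}z(X)$ of one line.*

The proofs are in Appendix A.

On a finite sample with $K\ge3$, **no minimizing sequence satisfies both $\mathcal{NC}1$ and $\mathcal{NC}2$**. Indeed, three class means would form an almost equilateral triangle with side comparable to $\operatorname{diam}z(X)$, and such a triangle is not close to a line. Thus the infinite-depth conclusion of [19] does not carry over to the equilibrium model (1).

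The theorem also shows that minimizing the regularized objective forces $\|W\|_2\to1$. Weight decay does not secure a contraction margin at the optimum, which is consistent with the observation in [2].

## 4 Comparison under balanced setting

### 4.1 $\mathcal{NC}$ in explicit neural networks

With balanced classes, free features of dimension at least $K$, and small weight decay, the global minimizers of the explicit layer-peeled model satisfy $\mathcal{NC}1$–$\mathcal{NC}3$ [24]. Their centered class means span $K-1$ dimensions.

### 4.2 $\mathcal{NC}$ in Deep Equilibrium Models

To find what replaces the simplex, we bound $W$, as in [20], and let the bound approach one.

Fix a width $d\ge1$, the ReLU activation, orthonormal inputs, and $\lambda$ as in Theorem 3.3. Call $(\theta_m)_{m\downarrow0}$ an *optimal family* if $\theta_m$ satisfies $\|W\|_2\le1-m$ and its objective is within $m$ of the infimum under that constraint. The Frobenius norm may be used in the constraint instead. Let $Z\in\mathbb R^{d\times N}$ contain the features minus their sample mean.

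**Theorem 4.1 (Collapse to an arithmetic progression).** *Suppose the classes have equal sizes. Along an optimal family, every limit point of $(V/\|V\|,Z/\|Z\|)$ has the following form after relabeling the classes. There are a unit vector $e$ and constants $\alpha,\beta>0$ such that*
$$\text{every feature of class }k=\alpha\Big(k-\frac{K+1}2\Big)e,\qquad \text{row }k\text{ of the classifier}=\beta\Big(k-\frac{K+1}2\Big)e^\top.$$

Thus $\mathcal{NC}1$ and $\mathcal{NC}3$ hold, but the classes are equally spaced on a line, however wide the model is. The proof is in Appendix B.

## 5 Comparison under imbalanced setting

### 5.1 Optimal representations under weight decay

For $t\in\mathbb R^K$ put $\|t\|_n^2=\sum_kn_kt_k^2$, and consider
$$S_*=\inf_{v,t,c\in\mathbb R^K}\|v\|\,\|t\|_n\quad\text{subject to}\quad (v_k-v_l)t_k+c_k-c_l\ge1\quad(k\ne l). \tag{3}$$

**Theorem 5.1 (Arbitrary class sizes).** *Along an optimal family, every limit point of $(V/\|V\|,Z/\|Z\|)$ has classifier $ve^\top/\|v\|$ and class-$k$ features $t_ke/\|t\|_n$. Here $e$ is a unit vector and $(v,t,c)$ solves (3). The numbers $t_k$ are distinct, and $n_k>n_l$ implies $|t_k|\le|t_l|$.*

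Rare classes therefore stay distinct and lie farthest from the mean. On general data, Theorem 3.3 bounds the error rate on class $k$ by $\lambda\eta^2/(2\pi_k\log2)$, because a misclassified input has loss at least $\log 2$. This bound tends to zero along every minimizing sequence, for fixed $\lambda$ and any $\pi_k>0$.

For comparison, consider explicit feedforward ReLU networks with $\ell\ge2$ weight matrices, arbitrary widths and no skip connections. Their objective is (2), with $\mathcal R$ the sum of the squared Frobenius norms of the weight matrices.

**Proposition 5.2 (Minority collapse at every depth).** *There is a constant $C$, depending only on $X_1,\dots,X_K$, with the following property. Let $\ell\ge2$, $0<\lambda\le1/2$ and $\pi_k\le\lambda^C$. A depth-$\ell$ network whose objective is within $\pi_k$ of the infimum at that depth never predicts class $k$ on $X$.*

### 5.2 Representations selected by gradient flow

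The regularized optimum shares one feedback loop among all classes. Unregularized training can instead build one loop per class, and this restores the simplex.

Take a bias-free ReLU DEQ and a finite sample, and train $(W,U,V)$ by $\dot\theta=-\nabla\mathcal L$. We assume:

- **Data.** Inputs from the same class have nonnegative inner products. Inputs from different classes have nonpositive inner products.
- **Initialization.** We have $W(0)=0$, and the units are partitioned into nonempty groups $A_1,\dots,A_K$. For $j\in A_k$, the number $(U(0)x_i)_j$ is positive on class $k$ and negative on the other classes. Also $V_{kj}(0)\ge V_{lj}(0)$ for all $l$, and $\delta:=\|V(0)\|\le1/4$.

Orthonormal inputs satisfy the data assumption. If the data inequalities are strict, a label-free random initialization works: take $W=V=0$ and copy a random training input into each row of $U$. This satisfies the assumption with probability at least $1-Ke^{-d\min_k\pi_k}$.

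Put $\kappa=\sqrt{K/(K-1)}$ and let $\mathbf s_k=\kappa Pe_k$ be the unit simplex vertices.

**Theorem 5.3 (A simplex for all class sizes).** *The flow exists and is well-posed for all $t\ge0$, and $\mathcal L\to0$. There are orthonormal vectors $r_1,\dots,r_K$ with the following properties.*

*(i) Every input of class $k$ satisfies $z_i/\|z_i\|\to r_k$.*

*(ii) The classifier converges to a matrix $V_*$ with $\|V_*-\sum_k\mathbf s_kr_k^\top\|\le2\delta$.*

*(iii) We have $\min_{i:y_i=k}\|z_i\|/\log t\to1/\kappa_k$, where $|\kappa_k-\kappa|\le3\delta$.*

*(iv) Suppose the inputs are orthonormal, and let $\omega_k$ be the diameter of the initial features of class $k$. Then $\lim\|z_i\|/\|z_j\|\ge1-\omega_k\sqrt{n_k}$ for all $i,j$ in that class.*

The rows of $\sum_k\mathbf s_kr_k^\top$ are $\kappa(r_k-\bar r)$, where $\bar r$ is the average of the $r_k$. Hence **a zero-initialized classifier converges to an exact simplex ETF under arbitrary imbalance**. If the inputs are also orthonormal and all $\omega_k=0$, then $\mathcal{NC}1$–$\mathcal{NC}3$ hold exactly. In this same case the explicit network fails.

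**Proposition 5.4.** *Take orthonormal inputs, $\delta=0$ and all $\omega_k=0$, and freeze $W=0$. The features of different classes are orthogonal. Up to a common factor, the features of class $k$ have norm asymptotic to $n_k^{-1/4}$, and the columns of $V$ in $A_k$ have total norm asymptotic to $n_k^{1/4}$. For $K\ge3$, $\mathcal{NC}2$ fails unless all class sizes are equal.*

These two results establish, for a nonlinear DEQ, the kind of advantage proposed in [20]. The proofs for this section are in Appendix C.

**Remark 5.5.** For the linear head of [20], the mechanism works on any data and any differentiable backbone. Start gradient flow from $W=V=0$ and put $M=I-W$. The computation giving (8) below shows that $M^\top M+V^\top V=I$ and $\mathbf 1^\top V=0$. Suppose the head amplifies by at least $1/\varepsilon$ on a $(K-1)$-dimensional space, meaning that $\|Mz\|\le\varepsilon\|z\|$ there. Then $\|Vz\|^2\ge(1-\varepsilon^2)\|z\|^2$ on that space, so $(1-\varepsilon^2)P\preceq VV^\top\preceq P$.

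## 6 Conclusion

Weight decay charges a nonlinear DEQ one unit for each amplified dimension. This gives an exact representation cost, collinear near-optimal features, and no minority collapse along minimizing sequences. When gradient flow builds a separate loop for each class, the classifier becomes a simplex regardless of class sizes.

The weight-decay results describe global near-minimizers and do not show that an optimizer finds them. They use unpenalized biases and no normalization layers. The gradient-flow theorem needs structured data and aligned units, and we have not proved it for Gaussian initialization. We report no experiments.

## A Proofs for the representation cost

### A.1 Two building blocks

A *shallow network* is a map $x\mapsto B\sigma(Ax+b)+b'$. For continuous non-polynomial $\sigma$, shallow networks approximate every continuous function uniformly on compact sets [11].

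**Lemma A.1.** *The approximation can be achieved with $\|A\|$ arbitrarily small.*

*Proof.* For ReLU and leaky ReLU, shrink $(A,b)$ and enlarge $B$ by the same factor.

For the other activations we use the classical finite-difference argument [17]. For every $k$, there is a point $b$ in the interval of smoothness with $\sigma^{(k)}(b)\ne0$. Uniformly on compact sets,
$$\tau^{-k}\sum_{j=0}^k(-1)^{k-j}\binom kj\sigma(b+j\tau u^\top x)\longrightarrow\sigma^{(k)}(b)(u^\top x)^k\qquad(\tau\to0).$$
Powers of linear forms span the polynomials. Hence each polynomial is a limit of networks with a fixed number of units and $\|A\|\to0$. The Weierstrass theorem finishes the proof. ∎

**Lemma A.2 (Amplifier).** *Let $0<\varepsilon<1$. There is a number $G$ with $|G|\ge1/(2\varepsilon)$ such that $s\mapsto Gs$ can be approximated uniformly on any bounded interval by a block of units with these properties. Its input and readout weights are unit vectors. Its recurrent matrix is $\frac wn\mathbf 1\mathbf 1^\top\in\mathbb R^{n\times n}$ with $|w|\le1-\varepsilon/2$. For ReLU, one unit computes the map exactly.*

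*Proof.* The essential supremum of $|\sigma'|$ is $1$. Choose a differentiability point $a$ such that $\mu=\sigma'(a)$ satisfies $|\mu|\ge1-\varepsilon/2$. Put $w=(1-\varepsilon)/\mu$ and $G=\mu/\varepsilon$. Then $|w|\le1-\varepsilon/2$.

Give each unit the input $s/\sqrt n$ and the bias $a-w\sigma(a)$. The block is a contraction, and all units have the same equilibrium value $\zeta$. Up to an additive constant, the readout along $\mathbf 1/\sqrt n$ is $y=\sqrt n(\zeta-\sigma(a))$. It satisfies
$$y=\sqrt n\Big[\sigma\Big(a+\frac{wy+s}{\sqrt n}\Big)-\sigma(a)\Big].$$
Thus $|y|\le|s|/(1-|w|)$. Differentiability at $a$ gives $y=\mu(wy+s)+o(1)$ as $n\to\infty$, uniformly for bounded $s$. Hence $y\to Gs$.

For ReLU, take $n=1$ and $a$ large enough to keep the unit active. ∎

### A.2 Proof of Theorem 3.2

**Upper bound.** Fix $\eta>0$ and approximate $f$ by $g\circ h$, with $h$ taking values in $\mathbb R^r$. First approximate $g$ on $h(X)$ by a shallow network $\tilde g$, which is Lipschitz. Then approximate $h$ using Lemma A.1. We obtain
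$$\tilde h(x)=B_1\sigma(A_1x+b_1)+b_1',\qquad \tilde g(y)=B_2\sigma(A_2y+b_2)+b_2',$$
with $\|A_1\|^2\le\eta$ and $\sup_X\|f-\tilde g\circ\tilde h\|<\eta$.

Build a DEQ from three groups of units:

1. The hidden units of $\tilde h$. These are the only units that receive $x$.
2. One amplifier for each of the $r$ coordinates of $\gamma\tilde h(x)$, where $\gamma>0$.
3. A total of $n'$ copies of each hidden unit of $\tilde g$. They receive the amplifier outputs divided by $\gamma G$. The classifier averages the copies and applies $B_2$.

All additive constants are absorbed into biases. The matrix $W$ is block triangular, with $\rho(|W|)=|w|<1$, so the model is well-posed. Its cost is
$$\|A_1\|^2+\gamma^2\|B_1\|^2+rw^2+\frac{n'\|A_2\|^2}{\gamma^2G^2}+\frac{\|B_2\|^2}{n'}.$$
Choose $\gamma$ small and $n'$ large, and then choose $\varepsilon$ small. This makes the cost at most $r+4\eta$. Finally, enlarge the amplifier blocks. The cost does not change, and $f_\theta\to\tilde g\circ\tilde h$ uniformly. Hence $\mathcal R(f)\le r$.

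**Lower bound.** Let $\theta$ be well-posed with $\sup_X\|f_\theta-f\|\le\eta$. Let $s=s_r(W)$, with $s=0$ if $d<r$. If $s\ge1$, then $\mathcal R(\theta)\ge r$.

Otherwise, the singular value decomposition gives $W=EF+W'$, where $F$ has $r-1$ rows and $\|W'\|_2=s<1$. For $y\in\mathbb R^{r-1}$, let $\zeta(y)$ be the unique solution of
$$\zeta=\sigma(W'\zeta+Ey+b).$$
It is continuous in $y$. Put $h(x)=Fz(x)$. Comparing this equation with (1) gives
$$\|z(x)-\zeta(h(x))\|\le s\|z(x)-\zeta(h(x))\|+\|U\|.$$
So $f_\theta$ is uniformly within $\|U\|\|V\|/(1-s)$ of the map $V\zeta(h(x))+c$, which factors through $\mathbb R^{r-1}$. If $a_{r-1}(f)\ge r$, it follows that $\|U\|\|V\|\ge(r-\eta)(1-s)$. Therefore
$$\mathcal R(\theta)\ge rs^2+2(r-\eta)(1-s)\ge r+r(1-s)^2-2\eta.$$
Let $\eta\downarrow0$. The final assertion follows from $a_j(tf)=t\,a_j(f)$ for $t>0$. ∎

### A.3 Proof of Theorem 3.3

**Step 1: nearly constant logits have large loss.** Suppose $\|f_\theta(x)-f^0\|\le1$ on $X$ for some vector $f^0$, and let $p^0$ be its softmax. Each $\log p_k$ is $\sqrt2$-Lipschitz in the logits. Thus
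$$\mathcal L\ge\mathbb E\sum_{k\ne y}p_k(x)\ge e^{-\sqrt2}\,\mathbb E(1-p^0_y)\ge e^{-\sqrt2}(1-\pi_{\max})>\lambda. \tag{4}$$

**Step 2: the lower bound.** Suppose $J(\theta)\le\lambda$. If $s_1<1$, the equilibrium exists for every input, and on $X$
$$\|f_\theta(x)-f_\theta(0)\|\le\frac{\|U\|\|V\|}{1-s_1}.$$
By (4), the right side exceeds $1$. Hence $\|U\|^2+\|V\|^2\ge2(1-s_1)$, and
$$\mathcal R(\theta)\ge1+(s_1-1)^2+\sum_{j\ge2}s_j^2. \tag{5}$$
If $s_1\ge1$, then (5) follows from $s_1^2\ge1+(s_1-1)^2$. Since $\mathcal L>0$, every well-posed model has $J>\lambda/2$.

**Step 3: the upper bound.** By Lemma A.1, there is a scalar shallow network $\tilde h$, with weights $A,B$ and with $\|A\|$ as small as we wish, such that $|\tilde h-k|\le1/8$ on $X_k$. Feed $\gamma\tilde h$ into one amplifier, where $\gamma^2\|B\|^2=\varepsilon/2$. Then
$$\|W\|^2\le(1-\varepsilon/2)^2+\varepsilon/2<1,\qquad |\gamma G|\to\infty\quad(\varepsilon\to0).$$
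For a large enough block, the amplifier output divided by $\gamma G$ is a number $t(x)$ within $1/4$ of the label. Use the logits
$$f_k(x)=4q\big(k\,t(x)-k^2/2\big). \tag{6}$$
Every margin $f_y-f_k=2q[(t-k)^2-(t-y)^2]$, $k\ne y$, is at least $q$. So $\mathcal L\le Ke^{-q}$.

For fixed $q$ and $\tilde h$, we have $\|V\|\to0$ as $\varepsilon\to0$. Taking $q$ large and $\|A\|$ small brings $J$ arbitrarily close to $\lambda/2$.

For ReLU and $N$ samples, project the inputs to distinct scalars and interpolate the labels with $N-1$ units. The amplifier needs one more unit. This proves (i).

**Step 4: near-minimizers.** Under the hypothesis of (ii), we have $\mathcal R\le1+\eta^2$. Inequality (5) gives the bounds on $\mathcal L$ and on the singular values. Also
$$\|U\|^2+\|V\|^2\le1+\eta^2-(1-\eta)^2=2\eta.$$

Let $D=\operatorname{diam}z(X)$. By (4), $\|V\|D>1$, so $\|U\|\le\|U\|\|V\|D\le\eta D$.

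Let $e$ be a top right singular vector of $W$. Write $\Delta=z(x)-z(x')=\alpha e+\Delta_\perp$ with $\Delta_\perp\perp e$. Since $s_1^2\le1+\eta^2$ and $s_2\le\eta$,
$$\|W\Delta\|^2\le\alpha^2+\eta^2\|\Delta\|^2.$$
Equation (1) gives $\|\Delta\|\le\|W\Delta\|+2\|U\|$, and hence $\|W\Delta\|^2\ge\|\Delta\|^2-4\|U\|\|\Delta\|$. Combining the two inequalities,
$$\|\Delta_\perp\|^2\le\eta^2D^2+4\|U\|D\le5\eta D^2.$$
The line through any one feature in direction $e$ has the required property. ∎

## B Proof under balanced setting

### B.1 Reduction to one dimension

The following lemma allows arbitrary class sizes. Problem (3) is feasible, since $v_k=2k$, $t_k=k$, $c_k=-k^2$ gives margins $(k-l)^2$. Adding the constraints for $(k,l)$ and $(l,k)$ shows that every feasible point satisfies
$$(v_k-v_l)(t_k-t_l)\ge2. \tag{7}$$

**Lemma B.1.** *Along an optimal family, every limit point of $(V/\|V\|,Z/\|Z\|)$ has classifier $ve^\top/\|v\|$ and class-$k$ features $t_ke/\|t\|_n$, for a unit vector $e$ and a solution $(v,t,c)$ of (3).*

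*Proof.* Put $q=\log(1/m)$ and take any feasible $(v,t,c)$. Use one unit with
$$W=1-m,\qquad Ux_i=m\alpha t_{y_i},\qquad V=qv/\alpha.$$
Choose its bias large enough to keep it active, and choose the output bias so that the logits are $q(vt_{y_i}+c)$. Then $\mathcal L\le Km$. Optimizing over $\alpha>0$ gives $\mathcal R\le1+2mq\|v\|\|t\|_n$. Hence
$$J(\theta_m)\le\lambda/2+\lambda mqS_*+(K+1)m.$$
Theorem 3.3 applies with $\eta\to0$ and gives $\mathcal L(\theta_m)=O(mq)$. Consequently every training margin is at least $(1-o(1))q$.

Let $w=\|W\|_2\le1-m$. By (1),
$$\|z_i-z_j\|\le\frac{\|U(x_i-x_j)\|}{1-w}.$$
Summing squares over all pairs and using orthonormality gives $\|Z\|\le\|U\|/(1-w)$. With $S=\|V\|\|Z\|$, we obtain
$$\mathcal R\ge w^2+2(1-w)S\ge1+2(1-w)(S-1).$$
If $S\ge1$, the right side is at least $1+2m(S-1)$. The bound on $J(\theta_m)$ therefore yields $S\le qS_*+O(1)$.

Let $\bar z$ be the sample mean of the features. Consider the rescaled variables
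$$V/\|V\|,\qquad \|V\|Z/q,\qquad P(V\bar z+c)/q.$$
Their margins are at least $1-o(1)$. The first two are bounded, and the margin constraints then bound the third. Any limit $(\hat V,\hat Z,\hat c)$ has margins at least $1$, with $\|\hat V\|=1$ and $0<\|\hat Z\|\le S_*$.

By Theorem 3.3(ii), the columns of $\hat Z$ are collinear. They are also centered, so $\hat Z=e\tau^\top$ for a unit vector $e$ and some $\tau\in\mathbb R^N$.

Put $v=\hat Ve$, and let $t_k$ be the mean of $\tau$ over class $k$. Averaging the margin constraints shows that $(v,t,\hat c)$ is feasible for (3). Thus
$$S_*\le\|v\|\|t\|_n\le\|\hat V\|\|\tau\|\le S_*.$$
Equality forces $\hat V=ve^\top$ and makes $\tau$ constant on each class. It also shows that $(v,t,\hat c)$ is optimal. ∎

### B.2 Proof of Theorem 4.1

Adding a constant to $v$ preserves the constraints of (3). Adding a constant to $t$ can be compensated in $c$. For equal class sizes, optimal $v$ and $t$ are therefore centered.

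By (7), we can order the classes so that both vectors increase. Their consecutive gaps $\alpha_j,\beta_j$ satisfy $\alpha_j\beta_j\ge2$. Two applications of Cauchy–Schwarz give
$$K\|v\|\|t\|\ge K\,v^\top t=\sum_{k<l}(v_l-v_k)(t_l-t_k)\ge\sum_{k<l}\Big(\sum_{j=k}^{l-1}\sqrt{\alpha_j\beta_j}\Big)^2\ge2\sum_{k<l}(l-k)^2.$$
The centered version of $v_k=2k$, $t_k=k$ attains this bound. Every optimizer must therefore have $v$ proportional to $t$ and $\alpha_j\beta_j=2$ for all $j$. All gaps of $t$ are then equal, and Lemma B.1 gives the theorem. ∎

## C Proofs under imbalanced setting

### C.1 Proof of Theorem 5.1

Lemma B.1 gives the form of the limit, and (7) shows that the $t_k$ are distinct. Exchanging the triples $(v_k,t_k,c_k)$ and $(v_l,t_l,c_l)$ preserves feasibility and $\|v\|$. It changes $\|t\|_n^2$ by $(n_k-n_l)(t_l^2-t_k^2)$. At an optimum this change is nonnegative. ∎

### C.2 Proof of Proposition 5.2

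Fix a shallow ReLU network $t(x)$ within $1/4$ of the label on $X$. It is positive, so it passes unchanged through scalar ReLU layers of weight one. Hence the logits (6) can be computed at every depth $\ell\ge2$ with the product of the Frobenius norms at most $C_0q$. Here $C_0\ge1$ depends only on the supports.

Rescale the layers to have equal norms, and take $q=\log(K/\lambda)>1$. This gives
$$\inf J\le\lambda+\frac\lambda2\,\ell\,(C_0q)^{2/\ell}.$$
We may assume $C\ge1$, so that $\pi_k\le\lambda$. A network as in the statement then has $\mathcal R\le4+\ell(C_0q)^{2/\ell}$. By the arithmetic–geometric mean inequality, its Lipschitz constant is at most
$$(\mathcal R/\ell)^{\ell/2}\le C_0q\,(1+4/\ell)^{\ell/2}\le e^2C_0q.$$

Lowering the $k$-th output bias by $1$ changes the objective by
$$\pi_k+\mathbb E\log\big(1-(1-e^{-1})p_k(x)\big)\le\pi_k-\tfrac12\mathbb Ep_k(x).$$
Near-optimality requires this change to be at least $-\pi_k$. So $p_k\le4\pi_k$ somewhere on $X$. Since $\operatorname{diam}X\le2$, everywhere on $X$ we have
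$$p_k(x)\le4\pi_k\exp\big(2\sqrt2\,e^2C_0q\big)\le4\pi_k(K/\lambda)^{21C_0}.$$
For $\lambda\le1/2$ and $C$ large in terms of $K$ and $C_0$, this is below $1/K$. Class $k$ is then never the most probable class. ∎

### C.3 Proof of Theorem 5.3

We construct the solution one class at a time and then check that the pieces solve the full flow.

Fix $k$. Until Step 2, and again afterwards, $W,U,V$ denote the blocks belonging to $A_k$, and sums run over class $k$. Put
$$M=I-W,\qquad z_i=M^{-1}Ux_i,\qquad g_i=e_k-p_i,\qquad \phi_i=M^{-\top}V^\top g_i,$$
where $p_i$ is the softmax of $f_i=Vz_i$. Gradient flow on $\mathcal L_k=-\frac1N\sum_i\log p_{ik}$ is
$$\dot W=\frac1N\sum_i\phi_iz_i^\top,\qquad \dot U=\frac1N\sum_i\phi_ix_i^\top,\qquad \dot V=\frac1N\sum_ig_iz_i^\top.$$
Let $[0,T)$ be its maximal interval in the open set where $M$ is invertible and all $z_i$ are entrywise positive.

Direct substitution gives $M^\top\dot M=-V^\top\dot V$ and $\dot MM^\top=-\dot UU^\top$. Therefore
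$$M^\top M+V^\top V=I+V(0)^\top V(0),\qquad MM^\top+UU^\top=I+U(0)U(0)^\top. \tag{8}$$
The second identity is the conservation law of [3], and the first is its counterpart for the classifier. In particular, all parameters are bounded.

**Step 1: monotonicity.** Inequalities in this step are entrywise. For $l\ne k$,
$$\frac d{dt}V^\top(e_k-e_l)=\frac1N\sum_i(1-p_{ik}+p_{il})z_i>0.$$
Thus $V^\top g_i=\sum_{l\ne k}p_{il}V^\top(e_k-e_l)>0$ for $t>0$.

The inverse $\Gamma=M^{-1}$ satisfies
$$\dot\Gamma=\Gamma\Gamma^\top Q(t)\Gamma,\qquad Q(t)=\frac1N\sum_iV^\top g_iz_i^\top\ge0,\qquad \Gamma(0)=I.$$
This vector field is locally Lipschitz and is nonnegative on nonnegative matrices. Hence $\Gamma\ge I$. It follows that $\phi_i>0$ for $t>0$, so every entry of $W$ is positive and increasing.

By the data assumption, $Ux$ is nondecreasing for training inputs of class $k$ and nonincreasing for the other training inputs. In particular, $z_i\ge U(0)x_i>0$. Also $\rho(W)<1$: it starts at zero, is continuous, and is an eigenvalue of $W$, while $I-W$ stays invertible.

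These monotonicities and (8) show that the parameters have limits $W_*,U_*,V_*$ as $t\uparrow T$. Here we use that $\mathbf 1^\top V$ is constant and that $U$ is constant on the orthogonal complement of the inputs of class $k$.

**Step 2: the full network.** Assemble the blocks, with zero recurrent weights between groups. The full recurrent matrix is nonnegative and has spectral radius below one, so the DEQ is well-posed.

On an input of class $k$, the units of $A_k$ have positive preactivations and all other units have negative preactivations. The loss is therefore smooth near the constructed curve. The derivative of the loss with respect to a recurrent weight between different groups vanishes, since no input activates both endpoints. The remaining derivatives are those above. Hence the assembled curve is the unique gradient flow.

**Step 3: long-time behavior.** Fix $t_1\in(0,T)$. By Step 1, all margins $q_{il}=(e_k-e_l)^\top Vz_i$ exceed some $q_1>0$ for $t\ge t_1$. Then $p_{ik}\ge1/K$, so $-\log p_{ik}\le K(1-p_{ik})$. Consequently
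$$\langle\dot V,V\rangle=\frac1N\sum_i\sum_{l\ne k}p_{il}q_{il}\ge\frac{q_1}K\mathcal L_k.$$
Since $V$ is bounded, there is $c_1>0$ such that
$$\frac d{dt}\frac1{\mathcal L_k}=\frac{\|\nabla\mathcal L_k\|^2}{\mathcal L_k^2}\ge c_1. \tag{9}$$

Suppose $\rho(W_*)<1$. The limit would lie in the open set defining $T$, so $T=\infty$. The logits would stay bounded, contradicting (9). Thus $\rho(W_*)=1$.

The matrix $W_*$ is entrywise positive. By the Perron–Frobenius theorem, its eigenvalue $1$ is simple and has positive right and left unit eigenvectors $r_k$ and $u_k$. With $\varepsilon=1-\rho(W)$, continuity of the spectral projector gives
$$\varepsilon M^{-1}\to\frac{r_ku_k^\top}{u_k^\top r_k},\qquad \varepsilon z_i\to\frac{u_k^\top U_*x_i}{u_k^\top r_k}\,r_k. \tag{10}$$
The last coefficient is positive. Hence all margins, and $\log(1/\mathcal L_k)$, have order $1/\varepsilon$.

Since $\|g_i\|=O(\mathcal L_k)$, the gradient formulas give $\|\nabla\mathcal L_k\|=O(\mathcal L_k\varepsilon^{-2})$. Near $T$, therefore,
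$$c_1\le\frac d{dt}\frac1{\mathcal L_k}\le C_1\log^4\frac1{\mathcal L_k}.$$
As $1/\mathcal L_k\to\infty$, the upper bound forces $T=\infty$. Together, the bounds give $\log(1/\mathcal L_k)\sim\log t$.

Extend $r_k$ by zero outside $A_k$. These vectors are orthonormal, and (10) proves (i).

**Step 4: the classifier.** Write $V=\mathbf s_kv^\top+E$ with $\mathbf s_k^\top E=0$. Let $\delta_k$ be the initial norm of this block, so that $\sum_k\delta_k^2=\delta^2$.

The space $\mathbf s_k^\perp$ is the orthogonal sum of $\mathbb R\mathbf 1$ and $\{a:a_k=0,\ \mathbf 1^\top a=0\}$. The component of $V$ in the first space is constant. If $\Pi$ projects onto the second, then
$$\frac d{dt}\|\Pi V\|^2=-\frac2{N(K-1)}\sum_i\sum_{\substack{l<l'\\ l,l'\ne k}}(p_{il}-p_{il'})(f_{il}-f_{il'})\le0.$$
Hence $\|E\|\le\delta_k$.

Apply the limit of the first identity in (8) to $r_k$. Since $M_*r_k=0$,
$$(v_*^\top r_k)v_*=r_k+\xi,\qquad \xi=\big(V(0)^\top V(0)-E_*^\top E_*\big)r_k,\qquad \|\xi\|\le\delta_k^2.$$
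Step 1 gives $v_*>0$, so $v_*=(r_k+\xi)/\sqrt{1+\xi^\top r_k}$. Separating the components along and orthogonal to $r_k$ yields
$$\|v_*-r_k\|\le\frac{\delta_k^2}{\sqrt{1-\delta_k^2}}\le\delta_k.$$
Thus $\|V_*-\mathbf s_kr_k^\top\|\le2\delta_k$ on this block. Summing squares over the blocks proves (ii).

Put $\kappa_k=\min_{l\ne k}(e_k-e_l)^\top V_*r_k$. Then $|\kappa_k-\kappa|\le2\sqrt2\,\delta\le3\delta$. The smallest margin in class $k$ equals $\log(1/\mathcal L_k)+O(1)$, and it is asymptotic to $\kappa_k\min_i\|z_i\|$. Step 3 now gives (iii).

**Step 5: free features.** For orthonormal inputs, all vectors $h_i=Ux_i$ of class $k$ follow the gradient flow of the same time-dependent convex function,
$$h\longmapsto-\tfrac1N\log\operatorname{softmax}(VM^{-1}h)_k.$$
Their pairwise distances do not increase, so they remain at most $\omega_k$.

By (8), $MM^\top+\sum_ih_ih_i^\top$ is constant and is at least $I$ in the positive semidefinite order. Since $M_*^\top u_k=0$, we get $\sum_i(u_k^\top U_*x_i)^2\ge1$. The largest of the positive numbers $u_k^\top U_*x_i$ is therefore at least $n_k^{-1/2}$, and any two differ by at most $\omega_k$. Equation (10) proves (iv). ∎

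### C.4 Proof of Proposition 5.4

With $W$ frozen, Steps 1 and 2 preserve the activation pattern as before. By symmetry and uniqueness, the block of class $k$ has $V=\mathbf s_kv^\top$, and all its features equal one vector $h$. With margin $q=\kappa v^\top h$, the equations are
$$\dot v=n_k\psi(q)h,\qquad \dot h=\psi(q)v,\qquad \psi(q)=\frac\kappa N\,\frac{K-1}{e^q+K-1}.$$
Since $v(0)=0$, both vectors remain nonnegative multiples of $h(0)$. The quantity $n_k\|h\|^2-\|v\|^2$ is a positive constant. Hence
$$\dot q=\kappa\psi(q)\big(n_k\|h\|^2+\|v\|^2\big)\asymp(1+q)e^{-q},$$
so $q\sim\log t$. It follows that
$$\|h\|^2\sim\frac{\log t}{\kappa\sqrt{n_k}},\qquad \|v\|^2\sim\frac{\sqrt{n_k}\,\log t}\kappa.$$

Different classes use disjoint units. Their squared feature distances are therefore asymptotically proportional to $n_k^{-1/2}+n_l^{-1/2}$. For $K\ge3$, these numbers are all equal only when all $n_k$ are equal. ∎
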